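# Adversarial Graph Bandits with Side-Observations and Switching Constraints: Regret Is the Price of Comparing Nearby Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which the agent walks on a constraint graph, may pay switching costs, and receives side-observations according to an arbitrary probability matrix. We introduce a joint parameter of the two graphs, the price of observing nearby arms within one walk. It determines the minimax regret of each instance up to polylogarithmic factors. The characterization holds at every horizon when observations have polylogarithmic range on the constraint graph. For arbitrary ranges it holds up to an additive $\sqrt{|V|T}$, and this term is necessary. In particular, the regret is of order $\sqrt T$ exactly when every two arms are joined by an observation or by a free move, and of order $T^{2/3}$ otherwise. At long horizons, the value of an observation point depends on the distances between the arms it observes, and the cost of reaching it is of lower order. The upper bound uses a randomized knockout tournament among the arms. The lower bound uses Gaussian noise that is multi-scale in both space and time.

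## 1 Introduction

In the multi-armed bandit problem, an agent chooses one action per round and competes with the best fixed action (Lattimore and Szepesvári 2020). The classical model lets the agent choose any action at any time, and reveals only the outcome of that action.

Neither assumption suits a physical agent. A robot has to drive to a location, and its sensors report on places where it is not. Gong and Zhang (2025) model this with two graphs on the same nodes: a constraint graph $G_c$ for the legal moves and a probabilistic feedback graph $G_r$ for the observations. They study stochastic rewards. There the agent can move rarely, and $G_c$ enters their bounds only through a lower-order term.

When rewards change over time, the graphs can no longer be treated separately. Two observations made far apart in time say little about which arm is better. What the agent can learn then depends on which arms it can observe in quick succession, and this is a property of both graphs. We ask how the pair of graphs determines the optimal regret.

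**Contributions.** We answer this question against an oblivious adversary.

We define a quantity $\Psi$ from the two graphs, the switching costs and the horizon $T$. Theorem 3.1 shows that the minimax regret of every instance satisfies

$$\tilde\Omega(\Psi)\le \mathcal R^*(T)\le \tilde{\mathcal O}\Big(\min\big\{\sqrt{1+\rho}\,\Psi,\ \Psi+\sqrt{|V|T}\big\}\Big),$$

where $\rho$ is the range of the observations in $G_c$. This is tight at all horizons for short-range sensors on any map. It is also tight at all horizons for any feedback matrix and any symmetric switching costs in $[0,1]$ when all moves are legal.

We deduce a dichotomy between $\sqrt T$ and $T^{2/3}$ regret, decided by pairs of arms (Corollary 3.1). On the easy side, with deterministic feedback, the long-horizon rate is $\tilde\Theta(\sqrt{(\alpha+D)T})$, where $\alpha$ is the independence number of $G_r$ and $D$ is the diameter of $G_c$.

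We also show that the domination number, the diameter and the length of the shortest walk observing all arms can each give the wrong rate by a polynomial factor (Section 4).

The results have two limits. Our algorithm is not claimed to run in polynomial time. The exact rate also remains open in general when $\rho$ is large and $\Psi\ll\sqrt{|V|T}$. Proposition 4.2 shows that it can exceed $\Psi$ there.

### Related Work

Feedback graphs were introduced by Mannor and Shamir (2011) and classified by Alon et al. (2015). Kocák and Carpentier (2023) found the minimax regret at all horizons for graphs with self-loops. Their distinction between exploring inside and outside a set of good arms reappears in our prices. Esposito et al. (2022) treat probabilistic graphs. Movement is free in all these works.

For bandit feedback, Dekel et al. (2014) proved that unit switching costs force $T^{2/3}$ regret. Our lower bound extends their multi-scale noise from time to space and time. Koren, Livni, and Mansour (2017) characterized bandits with bounded metric movement costs. Zhang, Johansson, and Li (2022) study stochastic bandits on a constraint graph.

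Feedback graphs with unit switching costs were studied by Rangi and Franceschetti (2019) and Arora, Marinov, and Mohri (2019). The closest work is that of Cesa-Bianchi et al. (2026), who settle this case for deterministic graphs. The regret is $\tilde\Theta(\sqrt T)$ if every pair of arms contains one that observes both. For other observable graphs it is $\tilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$, with $\gamma$ the domination number. We use their principle that the gain from reacting to loss differences can pay for the variance of the estimates, with a different mechanism. Their algorithm for the $\sqrt T$ case is efficient, and they allow graphs without self-loops. They do not treat constraints, non-uniform costs or probabilistic feedback.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ nodes, also called arms. The constraint graph $G_c$ is undirected and connected, with a loop at every node. Each edge has a switching cost $w(i,j)=w(j,i)\in[0,1]$, and loops cost zero. Let $d(i,j)$ be the number of edges on a shortest path from $i$ to $j$, and let $D=\max_{i,j}d(i,j)$.

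Feedback is described by a matrix $\mathbf P=(p_{ij})\in[0,1]^{V\times V}$, not necessarily symmetric, with $p_{ii}=1$. Its positive entries form the directed graph $G_r$, and the smallest of them is $p_*$. The independence number $\alpha$ of $G_r$ ignores loops and directions. The *sensing range* is $\rho=\max\{d(i,j):p_{ij}>0\}$.

An adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$ in advance, with $T\ge2$. In round $t$ the agent moves to a neighbor $X_t$ of $X_{t-1}$. It then observes each $\ell_t(j)$ independently with probability $p_{X_tj}$. The agent knows $G_c,w,\mathbf P$ and $T$. Its regret is

$$\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(X_t)+\sum_{t=2}^Tw(X_{t-1},X_t)\Big]-\min_{i\in V}\sum_{t=1}^T\ell_t(i).$$

The minimax value is $\mathcal R^*(T)$. Our bounds hold whether the initial node is given or chosen. We put $\lambda=\log_2(nT)\ge2$. The notation $\mathcal O$ hides absolute constants, and tildes hide fixed powers of $\lambda$.

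Gong and Zhang assume only that $p_0=\min_ip_{ii}>0$. This changes the minimax regret by a factor between $1$ and $1/p_0$. Indeed, the agent can simulate the unit-diagonal game on the losses $\chi_t(j)\ell_t(j)$, with independent $\chi_t(j)\sim\mathrm{Bernoulli}(p_0)$, obtaining $\chi_t(X_t)$ by thinning the event that it observes its own loss.

## 3 Methods

**The price of a comparison.** A *walk* of length $r\ge1$ is a sequence $\omega=(u_1,\dots,u_r)$ in which consecutive nodes are adjacent in $G_c$ or equal. It *sees* $j$ if $1-\prod_t(1-p_{u_tj})\ge\frac12$.

Think of $S\subseteq V$ as a set of arms within $\varepsilon>0$ of the best, with all other arms bad. The *price* and the *yield* of $\omega$ are

$$c_S(\omega)=\varepsilon r+|\{t:u_t\notin S\}|+\sum_{t<r}w(u_t,u_{t+1}),$$

$$Y_S(\omega)=\{i\in S:\ \omega\text{ sees }i\text{ and some }j\in S\setminus\{i\}\text{ with }d(i,j)\le r\}.$$

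A walk may start anywhere at no charge. However, it compares two arms only if its length is at least their distance, even when it sees both from one node. Define

$$\theta_\varepsilon(S)=\min_{\omega:\,Y_S(\omega)\neq\emptyset}\frac{c_S(\omega)}{|Y_S(\omega)|},\qquad \kappa(\varepsilon)=\max_{|S|\ge2}|S|\,\theta_\varepsilon(S).\tag{1}$$

The function $\kappa(\varepsilon)$ is nondecreasing and $\kappa(\varepsilon)/\varepsilon$ is nonincreasing. Taking for $S$ two nodes at distance $D$ gives $\kappa(\varepsilon)\ge\varepsilon D$. Hence there is a unique $\varepsilon_T>0$ with

$$\kappa(\varepsilon_T)=\varepsilon_T^3\,T,\qquad\text{and we set}\quad\Psi=T\min\{1,\varepsilon_T\}.\tag{2}$$

This balances the cost $\kappa(\varepsilon)/\varepsilon^2$ of finding an arm that is better by $\varepsilon$ against the cost $\varepsilon T$ of missing it.

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for all $G_c,w,\mathbf P$ and $T$,*

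$$c\,\lambda^{-3}\,\Psi\ \le\ \mathcal R^*(T)\ \le\ C\lambda^4\min\big\{\sqrt{1+\rho}\;\Psi,\ \ \Psi+\sqrt{nT}\big\}.$$

Call a pair of distinct arms *free* if $p_{ij}+p_{ji}>0$, or if they are joined by an edge of $G_c$ of cost zero.

**Corollary 3.1**

1. *If every pair is free, then $\mathcal R^*(T)=\tilde{\mathcal O}(\sqrt{(\alpha/p_*+D)T})$. If also $p_*=1$ and $T\ge\alpha^3+D$, then $\mathcal R^*(T)=\tilde\Theta(\sqrt{(\alpha+D)T})$.*
2. *Otherwise $\kappa_0=\lim_{\varepsilon\to0}\kappa(\varepsilon)$ is positive, $\mathcal R^*(T)=\tilde\Theta(\Psi)$ for all $T\ge n^3/\kappa_0^2$, and $\Psi\sim\kappa_0^{1/3}T^{2/3}$ as $T\to\infty$.*

We now describe the algorithm. All proofs are in the Appendix.

**Offline planning.** Fix $\varepsilon\in(0,1]$ and numbers $A$ and $r_0\ge1$ such that

$$\text{every }S\text{ with }|S|\ge2\text{ has a walk }\omega\text{ of length at least }r_0\text{ with }c_S(\omega)\le\varepsilon A\,\frac{|Y_S(\omega)|}{|S|}.\tag{3}$$

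One can always take $A=\kappa(\varepsilon)/\varepsilon$ and $r_0=1$. Condition (3) implies $A\ge D$.

A *plan* for a set $U$ of $k\ge2$ arms is a list of triples $(S_h,\omega_h,M_h)$. Here $S_h\subseteq U$, the walk $\omega_h$ has length $r_h\ge r_0$, and $M_h$ is a nonempty set of pairs from $S_h$. We require that:

- the two arms of each pair in $M_h$ are seen by $\omega_h$ and lie within distance $2r_h$;
- all pairs in the plan are disjoint, and together they cover more than $k/4$ arms;
- $\sum_hc_{S_h}(\omega_h)\le4\varepsilon A$, and hence $\sum_hr_h\le4A$.

The *load* $\nu(u)$ is the total number of visits to $u$ by those walks $\omega_h$ for which $u\in S_h$.

**Lemma 3.1** *Every $U$ has a distribution over plans with $\mathbb E\,\nu(u)\le16A/k$ for all $u\in U$.*

Given a distribution $q$ on $V$, we combine plans into a random spanning tree by a *knockout*. Let $\bar q_u=(1-1/T)q_u+1/(nT)$. Give each arm $u$ a mass equal to the power of two in $[\bar q_u,2\bar q_u)$.

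While two surviving arms have equal mass, run the following *stage*. Let $\mu$ be the smallest repeated mass, $U$ the set of survivors of mass $\mu$, and $k=|U|$. Draw a plan for $U$ from Lemma 3.1. In each of its pairs, a fair coin picks a winner. The winner takes the loser's mass and becomes its parent, and the loser is eliminated.

When all surviving masses are distinct, let $o$ be the heaviest survivor. For each other survivor $i$, run a final stage with $U=\{i,o\}$, $k=2$ and $\mu$ equal to the mass of $i$. Draw a plan as before, make $o$ the parent of $i$, and transfer no mass.

The result is a tree rooted at $o$. Write $\mu_e$ for the value of $\mu$ in the stage that created edge $e$.

**Lemma 3.2** *There are at most $N=5\lambda^2$ stages, and $\mu k\le2$ in each. The tree has depth at most $2\lambda$, and the arms below $e$ have total $q$-weight at most $2\mu_e$. For every arm $u$,*

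$$\mathbb E\sum_{\text{stages}}\mu\,\mathbf 1\{u\in U\}\le2N\bar q_u.\tag{4}$$

**Graph-aware algorithm.** Let $\Gamma$ be the least number such that any $\lfloor 4A/r_0\rfloor$ or fewer nodes lie on a closed walk with at most $\Gamma$ steps. The algorithm runs exponential weights over batches of length

$$B=\lceil1024\,N(A+\Gamma)/\varepsilon\rceil.$$

Let $L_i$ be the total loss of arm $i$ in the current batch. To a walk of length $r$ in a stage with parameters $\mu,k$, and to each of its pairs, we attach

$$m=\lceil\mu k/\varepsilon\rceil,\qquad b=4r,\qquad\tau=mb.$$

A batch is used for a survey, a duel, or a rest at a *home* node specified below.

A *survey* estimates the loss differences along all tree edges. It contains one *session* of $\tau+b$ rounds for each walk $(u_1,\dots,u_r)$. A *lap* traverses the cyclic sequence $(u_1,\dots,u_r,u_r,\dots,u_1)$ once. Its starting position is drawn uniformly, once per session, and the node there is the *base*. Draw independent times $t_0,\dots,t_m$, with $t_a$ uniform on $\{(a-1)b+1,\dots,ab\}$. For $a\ge1$, lap $a$ starts in round $t_a$ of the session if $t_a-t_{a-1}\ge2r$, and is skipped otherwise. Between laps the agent waits at the base.

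The sessions are joined, stage by stage, into a closed walk through the home node. This takes at most $N\Gamma+(N+1)D$ connecting steps. The walk is padded to $B$ rounds by waiting at home, and is played after a uniformly random cyclic shift.

Let $g(t)=\Pr(t_a-t_{a-1}\ge2r\mid t_a=t)\ge\frac12$. For a paired arm $i$, let $\pi_i\ge\frac12$ be the probability that a lap observes $i$. Let $Z_a(i)$ be $b/(g(t_a)\pi_i)$ times the first loss of $i$ observed in lap $a$, in the order of the lap. Set $Z_a(i)=0$ if there is no such observation. For the edge $e$ from a child $i$ to its parent $j$, put

$$\tilde\Delta_e=\frac B\tau\sum_{a=1}^m\big(Z_a(i)-Z_a(j)\big).$$

A *duel* on $e$ profits from persistent differences between $i$ and $j$. Choose $v\in\{i,j\}$ uniformly and play $v$ by default. Cut the integers into intervals of length $\tau$ with a uniform offset, and draw a uniform round $s$ in each interval. If $s$ lies in the batch, then with probability $\ell_s(v)$ walk to the other arm, stay there, and return by the last round of the interval that lies in the batch. Skip the trip if fewer than $2d(i,j)$ rounds are available.

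The variance of the survey and the profit of the duel are governed by the same number.

**Lemma 3.3** *Fix the knockout and the losses. For every edge $e=(i,j)$ there is $Q_e\ge0$ such that, in a survey,*

$$|\tilde\Delta_e|\le4B,\qquad\mathbb E\tilde\Delta_e=L_i-L_j,\qquad\mathbb E\tilde\Delta_e^2\le4BQ_e+50B^2/m,$$

*and a duel on $e$ has expected cost, including switching costs, at most*

$$\tfrac12(L_i+L_j)-\tfrac14Q_e+3B/m.$$

The home node is chosen so that play follows $\bar q$ on average. Call a stage *heavy* if $\mu k\ge\varepsilon$. In a heavy stage, a round of the session of $\omega_h$ spent at $u\in S_h$ is *booked* to $u$. A duel books half of the batch to each of its two arms. Let $\beta_u$ be the expected fraction of the batch booked to $u$ in Algorithm 1. It depends on $q$, but not on the losses or the home node. The Appendix shows that $\beta\le\frac34\bar q$.

> **Algorithm 1: Survey-and-Duel**
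>
> **Input:** $G_c,w,\mathbf P,T$, and $\varepsilon,A,r_0$ satisfying (3)
>
> Let $q$ be uniform and $\eta=1/(256N\lambda B)$. While at least $B+D$ rounds remain:
>
> 1. Draw a knockout for $q$. Independently, draw the home node with probabilities proportional to $\bar q-\beta$.
> 2. Select a survey with probability $\frac12$, a duel on each edge $e$ with probability $\mu_e/(2N)$, and otherwise a rest.
> 3. Use $D$ rounds to reach the starting node, and play the batch.
> 4. After a survey, let $\hat L_i$ be the sum of $2\tilde\Delta_e$ over the path from $i$ to the root. Otherwise let $\hat L=0$.
> 5. Update $q_i\propto q_i\exp(-\eta\hat L_i)$.
>
> Stay in place for the remaining rounds.

**Theorem 3.2** *Under (3), the regret of Algorithm 1 is $\mathcal O\big(\varepsilon T+\lambda^6(A+\Gamma)/\varepsilon\big)$.*

The travel between sessions is the only cost that (1) does not account for. It is controlled as follows.

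**Lemma 3.4** *Under (3), $\Gamma\le\min\{2n,\ 4AD/r_0,\ 32\rho A+8A\ln n\}$.*

**Lower bound.** The adversary gives each cluster of arms at spatial scale $2^s$ its own noise, redrawn every $2^s$ rounds. The agent cannot profit from this noise, because it is redrawn before the agent can reach another cluster. The noise still masks the differences between clusters. This is the reason for the distance condition in the yield.

**Theorem 3.3** *Every algorithm has regret $\Omega(\Psi/\lambda^3)$ on some loss sequence.*

**Connection to earlier models.** If $G_c$ is complete then $\rho\le1$, so $\mathcal R^*(T)=\tilde\Theta(\Psi)$ for all $\mathbf P$, $w$ and $T$. Two known results illustrate the formula.

For bandit feedback and a metric $w$, we have $\kappa(\varepsilon)=\Theta(\varepsilon n+\mathcal C)$ with $\mathcal C=\max_S|S|\min_{i\ne j\in S}w(i,j)$. This gives the rate $\sqrt{nT}+\mathcal C^{1/3}T^{2/3}$ of Koren, Livni, and Mansour (2017).

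If $G_r$ is a deterministic tournament, some arm of $S$ sees more than half of $S$, so $\kappa(\varepsilon)\le2\varepsilon$. This gives the rate $\sqrt T$ of Cesa-Bianchi et al. (2026), with polylogarithmic dependence on $n$.

## 4 Examples

**Setup.** Fix integers $k\ge4$ and $1\le h\le H\le kh$, and let $w=0$. The graph $G_c$ consists of paths attached to a hub. There are $k^2$ paths with $h$ edges, whose ends are *targets*, and $k$ paths with $H$ edges, whose ends are *towers*. The targets form $k$ groups of size $k$. Every node observes itself, each tower observes its own group, and the hub observes all non-targets. All observations are deterministic.

**Dependence on distances.** The regret depends on the distance between targets and not on the distance to the towers.

**Proposition 4.1** *Here $\kappa(\varepsilon)=\Theta(kh)$ for all $\varepsilon\le1$. Hence $\mathcal R^*(T)=\tilde\Theta((kh)^{1/3}T^{2/3})$ for $T\ge n^3$.*

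The domination number is $\Theta(k)$ and the diameter is $2H$. A walk that sees every arm has length at least $kH$, since for each group it must reach the tower or all $k$ targets. With $h=k$ and $H=\lceil k^{3/2}\rceil$, these three quantities have orders $k$, $k^{3/2}$ and $k^{5/2}$, while $\kappa$ has order $k^2$.

**Necessity of the additive term.** At short horizons, distant towers do cost something.

**Proposition 4.2** *For $h=1$, $H=k$ and $T\ge k^2$, we have $\mathcal R^*(T)=\Omega(\sqrt{nT})$.*

At $T=k^2$ this is $\Omega(k^2)$, whereas $\Psi=\mathcal O(k^{5/3})$. So the term $\sqrt{nT}$ in Theorem 3.1 cannot be reduced in general.

## References

Alon, N.; Cesa-Bianchi, N.; Dekel, O.; and Koren, T. 2015. Online learning with feedback graphs: Beyond bandits. *COLT*.

Arora, R.; Marinov, T. V.; and Mohri, M. 2019. Bandits with feedback graphs and switching costs. *NeurIPS*.

Awerbuch, B. 1985. Complexity of network synchronization. *Journal of the ACM*, 32(4).

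Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Esposito, E.; Fusco, F.; and Koren, T. 2026. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014. Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Esposito, E.; Fusco, F.; van der Hoeven, D.; and Cesa-Bianchi, N. 2022. Learning on the edge: Online learning with stochastic feedback graphs. arXiv:2210.04229.

Gong, X.; and Zhang, J. 2025. Efficient graph bandit learning with side-observations and switching constraints. *AAAI*.

Kocák, T.; and Carpentier, A. 2023. Online learning with feedback graphs: The true shape of regret. arXiv:2306.02971.

Koren, T.; Livni, R.; and Mansour, Y. 2017. Multi-armed bandits with metric movement costs. arXiv:1710.08997.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

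Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NeurIPS*.

Rangi, A.; and Franceschetti, M. 2019. Online learning with feedback graphs and switching costs. *AISTATS*.

Zhang, T.; Johansson, K.; and Li, N. 2022. Multi-armed bandit learning on a graph. arXiv:2209.09419.

## Appendix

### A Upper Bound

**Proof of Lemma 3.1.** There are finitely many plans. By the minimax theorem, it suffices to find, for each probability vector $y$ on $U$, a plan with $\langle y,\nu\rangle\le16A/k$.

Start with $S=\{u\in U:y_u\le4/k\}$, so that $|S|>3k/4$. While $|S|>k/2$, take the walk $\omega$ given by (3), with length $r$ and yield $Y$. Let $M$ be a maximal matching of $Y$ by pairs at distance at most $2r$. Record $(S,\omega,M)$ and delete the matched arms from $S$.

At least half of $Y$ is matched. Indeed, each unmatched arm has a partner in $Y$ within distance $r$. By maximality that partner is matched, and no two unmatched arms share a partner.

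A step that matches $x$ arms therefore has price at most $\varepsilon A\cdot2x/(k/2)=4\varepsilon Ax/k$. The total price is at most $4\varepsilon A$, and more than $k/4$ arms are matched. The total load is at most $4A$, and it lies on arms with $y_u\le4/k$. ∎

**Proof of Lemma 3.2.** The total mass is below $2$, so $\mu k\le2$. Masses are powers of two in $[1/(nT),1]$, so they take at most $\lambda+1$ values.

Before the final stages, $\mu$ never decreases, and each stage removes more than a quarter of the arms of mass $\mu$. Each value is thus used in at most $3\lambda$ stages. There are at most $\lambda$ final stages, and $3\lambda(\lambda+1)+\lambda\le5\lambda^2$.

The values $\mu_e$ strictly increase along a path to the root, which bounds the depth. The arms below $e$ have total initial mass $\mu_e$, and $q\le2\bar q$.

The mass of $u$, set to zero on elimination, is a martingale until the final stages and does not increase during them. It starts below $2\bar q_u$, and at the start of each stage it is at least $\mu\mathbf 1\{u\in U\}$. This gives (4). ∎

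**The algorithm is well defined.** A session has at most $8mr$ rounds, and $m\le3/\varepsilon$. All sessions together take at most $96NA/\varepsilon$ rounds, and the connections take at most $2N(A+\Gamma)$. So a survey fits in a batch, and $\tau\le B$.

The edges of one stage have $\sum\mu_e\le\mu k/2\le1$. So the duel probabilities sum to at most $\frac12$.

In each round of a session, the agent's position on the cyclic sequence is uniform, because the base is. A heavy stage has $m\le2\mu k/\varepsilon$. By Lemma 3.1, the expected number of rounds it books to $u\in U$ in a survey is at most $8m\cdot16A/k\le256A\mu/\varepsilon$. An arm lies in at most one pair per stage. Therefore (4) gives

$$\beta_u\le\Big(\frac12\cdot\frac{256A}{\varepsilon B}+\frac1{4N}\Big)\,2N\bar q_u\le\frac34\bar q_u.$$

**Proof of Lemma 3.3.** Put $x_t=\ell_t(i)-\ell_t(j)$ inside the batch and $x_t=0$ outside it. Write $x(I)=\sum_{t\in I}x_t$, and define

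$$Q_e=\tau^{-2}\sum_Ix(I)^2,$$

where the sum is over all integer intervals of length $\tau$.

*Survey.* Since $0\le Z_a\le4b$, we have $|\tilde\Delta_e|\le4B$. Condition on the bases, the home node and the shift. The first $\tau$ rounds of the session then occupy a fixed cyclic interval $J$ of the batch.

Let $\phi$ be the law of the offset, in $\{0,\dots,2r-1\}$, at which a lap first observes $i$, given that it does. The importance weights give

$$\mathbb E\sum_aZ_a(i)=\sum_z\phi(z)\sum_{t\in J}\ell_{t+z}(i),$$

with time taken cyclically. Averaging over the shift gives $\tau L_i/B$. The same holds for $j$, so $\tilde\Delta_e$ is unbiased.

The displayed sum is within $2r$ of $\sum_{t\in J}\ell_t(i)$. So the conditional mean of $\sum_a(Z_a(i)-Z_a(j))$ is within $b$ of $x(J)$. Term $a$ is bounded by $4b$ in absolute value, and depends only on $t_{a-1}$, $t_a$ and the observation coins of lap $a$. Non-consecutive terms are independent, so the conditional variance is at most $48mb^2$.

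Each cyclic interval is the union of at most two sets of the form $I\cap\text{batch}$, and each $I$ is used once. Hence $\mathbb E\,x(J)^2\le2\tau^2Q_e/B$, and

$$\mathbb E\tilde\Delta_e^2\le\frac{B^2}{\tau^2}\Big(\frac{4\tau^2Q_e}B+2b^2+48mb^2\Big)\le4BQ_e+\frac{50B^2}m.$$

*Duel.* Consider an ideal agent that moves instantly, pays no switching costs and never skips a trip. Within an interval $I$, its trips change the expected loss by

$$\frac1{2\tau}\sum_{s<t}\big(-\ell_s(i)x_t+\ell_s(j)x_t\big)=-\frac1{2\tau}\sum_{s<t}x_sx_t=\frac{\sum_{t\in I}x_t^2-x(I)^2}{4\tau},$$

where $s,t$ range over $I\cap\text{batch}$. Each interval belongs to the grid with probability $1/\tau$. So the ideal cost is at most $\frac12(L_i+L_j)-\frac14Q_e+B/(4\tau)$.

For each trip, the real agent differs from the ideal one in at most $2d(i,j)$ rounds, and pays at most $2d(i,j)$ in switching costs. The excess is at most $4d(i,j)\le2b$. The expected number of trips is at most $B/\tau$, and $(2b+\frac14)B/\tau\le3B/m$. ∎

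**Proof of Theorem 3.2.** Fix a batch and condition on the past. Write $m_e$ for the value of $m$ attached to $e$.

We first bound the overhead of a survey. In one stage, the session rounds outside the sets $S_h$ and the switching costs of the laps have expected total at most $8m\cdot4\varepsilon A\le96A$. A stage that is not heavy has $m=1$, and at most $32A$ session rounds in all. The connections and the $D$ preliminary rounds cost $\mathcal O(N(A+\Gamma))$. Together these costs are $\mathcal O(\varepsilon B)$.

Every other round of a survey is booked or spent at home. Because of the shift, a scheduled round at $u$ has expected loss $L_u/B$. In every type of batch, the fraction of time spent waiting at home is at most one minus the booked fraction, and the booked fraction is independent of the home node. So booked time and home time contribute at most $\langle\beta,L\rangle+\langle\bar q-\beta,L\rangle\le\langle q,L\rangle+B/T$. With Lemma 3.3,

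$$\mathbb E[\text{cost}]\le\langle q,L\rangle+\frac BT+\mathcal O(\varepsilon B)+\mathbb E\sum_e\frac{\mu_e}{2N}\Big(-\frac{Q_e}4+\frac{3B}{m_e}\Big).\tag{5}$$

Next apply Cauchy–Schwarz along each path to the root, and use Lemmas 3.2 and 3.3:

$$\eta\,\mathbb E\sum_iq_i\hat L_i^2\le\eta\cdot2\lambda\;\mathbb E\sum_e2\mu_e\cdot2\Big(4BQ_e+\frac{50B^2}{m_e}\Big)\le\mathbb E\sum_e\frac{\mu_e}{2N}\Big(\frac{Q_e}4+\frac{4B}{m_e}\Big).\tag{6}$$

The terms in $Q_e$ cancel when (5) and (6) are added. A stage has at most $k/2$ edges, each with $\mu_e/m_e\le\varepsilon/k$. So $\sum_e\mu_e/m_e\le N\varepsilon/2$, and

$$\mathbb E[\text{cost}]+\eta\,\mathbb E\sum_iq_i\hat L_i^2\le\langle q,L\rangle+B/T+\mathcal O(\varepsilon B).\tag{7}$$

We have $\eta|\hat L_i|\le16\eta\lambda B\le1$. The usual analysis of exponential weights, based on $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives for every arm $i^*$

$$\sum_{\text{batches}}\big(\langle q,\hat L\rangle-\hat L_{i^*}\big)\le\frac{\ln n}\eta+\eta\sum_{\text{batches}}\sum_iq_i\hat L_i^2.$$

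Given the knockout, $\mathbb E\hat L_i=L_i-L_o$. So each summand on the left has conditional mean $\langle q,L\rangle-L_{i^*}$. Sum (7) over the at most $T/B$ batches, and add $B+D$ for the last rounds. The regret is at most $(\ln n)/\eta+\mathcal O(\varepsilon T+B)$, as claimed. ∎

**Proof of Lemma 3.4.** Traversing a spanning tree gives the first bound, and using shortest paths gives the second.

For the third, order the given nodes $z_1,z_2,\dots$ so that each $z_j$ maximizes the distance $\delta_j$ to the set of its predecessors. The nodes of $S=\{z_1,\dots,z_j\}$ are then pairwise at least $\delta_j$ apart.

Suppose $\delta_j>4\rho$. A walk that sees $y\ge2$ nodes of $S$ passes within distance $\rho$ of each. Its length is at least $(y-1)(\delta_j-2\rho)\ge y\delta_j/4$, so (3) gives $\delta_j\le4A/j$.

Join each node to its nearest predecessor and traverse the resulting tree. There are at most $4A$ nodes, so this takes at most $2\sum_{j\ge2}\delta_j\le32\rho A+8A\ln n$ steps. ∎

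**Proof of Theorem 3.1.** The lower bound is Theorem 3.3. Staying in place has regret at most $T$, so we may assume $\varepsilon_T\le1$.

Put $A=\varepsilon_T^2T$ and $r_0=1$, so that $\sqrt{AT}=\Psi$. Since $\kappa(\varepsilon)/\varepsilon$ is nonincreasing, (3) holds for every $\varepsilon\in[\varepsilon_T,1]$. Choose $\varepsilon=\lambda^3\sqrt{(A+\Gamma)/T}$. Theorem 3.2 if $\varepsilon\le1$, and the trivial bound otherwise, give regret $\mathcal O(\lambda^3\sqrt{(A+\Gamma)T})$. Now apply Lemma 3.4. ∎

### B Lower Bound

We prove Theorem 3.3. Fix an algorithm, and let $R$ be its worst-case regret. Put $\varepsilon=\min\{1,\varepsilon_T\}\ge T^{-1/2}$.

By setting later losses to zero, we may replace $T$ by the largest power of two not exceeding it, keeping $\varepsilon$ and $\lambda$ unchanged. Then $\kappa(\varepsilon)\ge\varepsilon^3T$ and $\varepsilon T\ge\frac12$. We must show that $R=\Omega(\varepsilon T/\lambda^3)$.

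**Step 1: separated clusters.** Let $S_0$ attain $\kappa(\varepsilon)$, and put $\Lambda=8\lambda^2$. We construct $S\subseteq S_0$ with $|S|>|S_0|/2$, and partitions $\mathcal P_s$ of $S$ for $s\ge0$, such that:

- each cell of $\mathcal P_s$ has diameter at most $\Lambda2^s$;
- distinct cells of $\mathcal P_s$ are more than $2^{s+1}-2$ apart.

Use singletons for $s=0$ and one cell for $s\ge\log_2n$. For every other $s$, partition $S_0$ by the standard ball-growing argument (Awerbuch 1985). Pick a remaining point, and let $K_j$ be the set of remaining points within distance $j2^{s+1}$ of it. Take the least $j\ge0$ with $|K_{j+1}|\le(1+\frac1{2\lambda})|K_j|$, so that $j\le2\lambda^2$. Make $K_j$ a cell, discard $K_{j+1}\setminus K_j$, and repeat.

There are fewer than $\lambda$ such scales, and each discards at most $|S_0|/(2\lambda)$ points. Let $S$ consist of the points never discarded, and restrict the partitions to $S$.

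Shrinking a set can only raise prices and lower yields. With $k=|S|\ge2$ and $\theta=\theta_\varepsilon(S)$, we therefore have

$$k\theta\ge\varepsilon^3T/2.\tag{8}$$

**Step 2: the losses.** The dyadic intervals of $\{1,\dots,T\}$ have lengths $2^s$ for at most $\lambda$ scales $s$. Let $I_s(t)$ be the interval of length $2^s$ containing $t$, and $C_s(j)$ the cell of $\mathcal P_s$ containing $j$.

For each interval $I$ and cell $C$ of the same scale, draw an independent $\zeta_{I,C}\sim\mathcal N(0,\sigma^2)$. Put

$$W_t(j)=\sum_s\zeta_{I_s(t),C_s(j)},\qquad\sigma=\frac{c_0}\lambda,\qquad\delta=\frac{\sigma\varepsilon}{100\lambda^2}.$$

In environment $i\in S\cup\{0\}$, an arm $j\in S$ has raw loss $\frac14+W_t(j)-\delta\mathbf 1\{j=i\}$, and every other arm has loss $1$. The actual losses are the raw ones clipped to $[0,1]$. We regard the algorithm as a function of the raw observations.

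Let $\xi=\sum_t\sum_{j\in S}\mathbb E(|W_t(j)|-\frac18)_+$, which bounds the expected total effect of clipping. Each $W_t(j)$ has variance at most $c_0^2/\lambda$, so $\xi\le2^\lambda e^{-\lambda/(128c_0^2)}$. Also $\delta T\ge c_0/(200\lambda^3)$. We fix an absolute constant $c_0\le1$ small enough that $\xi\le\delta T/100$.

**Step 3: the noise cannot be exploited.** For $I$ of length $2^s$, let $C(I)\in\mathcal P_s$ contain the arm of $S$ nearest to $X_{\min I}$, with ties broken by a fixed rule. If $t\in I$ and $X_t\in S$, then both $X_t$ and that arm lie within distance $2^s-1$ of $X_{\min I}$. By separation, $X_t\in C(I)$. Hence

$$\tilde W_t:=\sum_s\zeta_{I_s(t),\,C(I_s(t))}\quad\text{equals }W_t(X_t)\text{ whenever }X_t\in S.$$

The cell $C(I)$ is determined before any observation that involves a variable of $I$ or of a subinterval of $I$. Exposing the terms of $\tilde W_t$ from the largest scale down shows that they are independent $\mathcal N(0,\sigma^2)$ variables. So $\tilde W_t$ has the same law as $W_t(j)$.

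If $X_t\notin S$, the agent's loss is $1\ge\frac14+\tilde W_t+\frac12-(|\tilde W_t|-\frac18)_+$. Let $F$ be the number of rounds outside $S$ plus the total switching cost, and let $T_i$ be the number of rounds at $i$. Compare the agent with any arm of $S$ in environment $0$, and with arm $i$ in environment $i$. This gives

$$R\ge\tfrac12\mathbb E_0F-3\xi,\qquad R\ge\delta(T-\mathbb E_iT_i)-3\xi\quad(i\in S).\tag{9}$$

If $\mathbb E_0F>\varepsilon T$, the theorem follows. Assume from now on that $\mathbb E_0F\le\varepsilon T$.

**Step 4: information comes from nearby pairs.** Let $\mathbb P_i$ be the law, in environment $i$, of the algorithm's randomness, the observation coins and the raw observations. For a set $O$ of pairs $(t,j)$ with $j\in S$, define

$$\mathcal E_i(O)=\min\Big\{\|f\|_2^2:\ \sum_sf_{I_s(t),C_s(j)}=\mathbf 1\{j=i\}\text{ for all }(t,j)\in O\Big\}.$$

Write the constraints as $Mf=v$. The matrix $M$ has full row rank because of scale $0$. For fixed $O$, the raw losses on $O$ are Gaussian with covariance $\sigma^2MM^\top$. The divergence between their laws in environments $0$ and $i$ is

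$$\frac{\delta^2}{2\sigma^2}\,v^\top(MM^\top)^{-1}v=\frac{\delta^2}{2\sigma^2}\,\mathcal E_i(O).$$

Let $O_t$ be the set actually observed up to round $t$. Condition on the algorithm's randomness, the coins and the earlier observations. The new observations then have the same Gaussian conditional laws as if $O_t$ had been fixed in advance. The divergence between these laws does not depend on the observed values, so it equals $\frac{\delta^2}{2\sigma^2}(\mathcal E_i(O_t)-\mathcal E_i(O_{t-1}))$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\delta^2}{2\sigma^2}\,\mathbb E_0\,\mathcal E_i(O_T).\tag{10}$$

Call an interval $I$ of length $2^s$ *informative for $i$* if the agent observes both $i$ and another arm of $C_s(i)$ during $I$. Intervals of length one are never informative. The maximal uninformative intervals partition the horizon. Their number is at most one plus twice the number of informative intervals.

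Set $f_{I,C_s(i)}=1$ for each maximal uninformative $I$ during which $i$ is observed, where $|I|=2^s$. Set $f=0$ elsewhere. Each observation of $i$ meets exactly one nonzero entry, and no other observation meets any. So $f$ is feasible. If $n_I$ is the number of arms for which $I$ is informative, then

$$\sum_{i\in S}\mathcal E_i(O_T)\le k+2\sum_In_I.\tag{11}$$

**Step 5: informative intervals are paid for.** Let $\omega_I$ be the agent's walk during $I$, where $|I|=2^s$. We claim that

$$\mathbb E_0\,n_I\le\frac2T+\frac{16\Lambda\lambda}\theta\,\mathbb E_0\,c_S(\omega_I).\tag{12}$$

The agent may adapt to its observations, so we first convert its behavior into fixed walks. Condition on $X_{\min I}$ throughout this step. Let $\bar c=\mathbb E_0c_S(\omega_I)$. Let $y_j$ be the probability that $j$ is observed during $I$, and put $e_j=\sum_{t\in I}p_{X_tj}$.

If $j$ is observed, then either $e_j\ge1$, or the observation occurs in a round where the running sum defining $e_j$ is still below $1$. Each event has probability at most $\mathbb E_0\min\{1,e_j\}$. Hence $y_j\le2\,\mathbb E_0\min\{1,e_j\}$.

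In each cell of $\mathcal P_s$, choose as *leader* an arm with the largest $y_j$. Then $n_I$ is at most twice the number of observed non-leaders. If $\varphi(y)$ counts the non-leaders with $y_j\ge y$, then

$$\mathbb E_0n_I\le2\int_0^1\varphi(y)\,dy.$$

Fix $y\in(0,1]$. Take $\lceil\Lambda/y\rceil$ independent copies of $\omega_I$, follow each by its reversal, and concatenate them. All copies start at the same node, so the result is a walk. Its length is at least $\Lambda2^s$, and its expected price is at most $4\Lambda\bar c/y$.

If $y_j\ge y$, the sum of $\min\{1,e_j\}$ over the copies has mean at least $\Lambda/2\ge6$, and variance at most its mean. By Chebyshev's inequality it is at least $1$ with probability at least $\frac34$. In that case the walk sees $j$, since $1-e^{-1}>\frac12$.

Each arm counted by $\varphi(y)$ is therefore seen together with its leader with probability at least $\frac12$, and it then belongs to the yield. Every walk has price at least $\theta$ times the size of its yield. Thus $\varphi(y)\le8\Lambda\bar c/(\theta y)$. Use this bound for $y\ge1/(nT)$, and $\varphi\le n$ for smaller $y$. Integrating proves (12).

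**Step 6: conclusion.** At each scale, $\sum_Ic_S(\omega_I)\le\varepsilon T+F$. There are fewer than $2T$ intervals in all. Combining (8), (11) and (12) gives

$$\frac1k\sum_{i\in S}\mathbb E_0\mathcal E_i(O_T)\le5+\frac{64\Lambda\lambda^2\varepsilon T}{k\theta}\le5+\frac{1024\lambda^4}{\varepsilon^2}.$$

By (10) and the choice of $\delta$, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ over $i\in S$ is at most $\frac18$. The inequalities of Pinsker and Jensen give

$$\frac1k\sum_i\mathbb E_iT_i\le\frac Tk+\frac T4\le\frac{3T}4.$$

Finally, (9) yields $R\ge\delta T/4-3\xi\ge\delta T/5=\Omega(\varepsilon T/\lambda^3)$. ∎

### C Corollary and Examples

**Proof of Corollary 3.1.** *Part 1.* Fix $S$, and consider the subgraph of $G_r$ induced by $S$, without loops. Repeatedly choose a remaining node whose out-degree is at least its in-degree in the remaining graph, and delete it with all its neighbors.

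The chosen nodes are independent in $G_r$. So there are at most $\alpha$ of them, and they are pairwise joined by edges of cost zero. Together with their out-neighbors, they make up at least half of $S$ and at least two nodes.

Stay $\lceil1/p_*\rceil$ rounds at each chosen node, and $D$ more rounds at the last. This walk proves (3) for every $\varepsilon$, with $A=2(2\alpha/p_*+D)$ and $r_0=D$. Lemma 3.4 gives $\Gamma\le4A$. Optimizing $\varepsilon$ in Theorem 3.2 gives regret $\mathcal O(\lambda^3\sqrt{AT})$.

For the lower bound, $\kappa(\varepsilon)\ge\varepsilon D$ gives $\Psi\ge\sqrt{DT}$. If $\alpha\ge2$, let $S$ be a maximum independent set. A round in $S$ reveals one arm of $S$, and a round outside reveals at most $\alpha$. So $\kappa(\varepsilon)\ge\min\{\varepsilon\alpha,1\}$, and $\Psi\ge\sqrt{\alpha T}$ for $T\ge\alpha^3$.

*Part 2.* Let $S$ be a pair that is not free. A walk that sees both arms must leave $S$ or cross an edge of positive cost between them. Hence $\kappa_0>0$.

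By (2), $\Psi\ge\min\{T,\kappa_0^{1/3}T^{2/3}\}$. For $T\ge n^3/\kappa_0^2$, either $\Psi=T$ or $\Psi\ge\sqrt{nT}$. In both cases Theorem 3.1 and the trivial bound $T$ give $\mathcal R^*(T)=\tilde\Theta(\Psi)$. The asymptotic formula follows from (2), since $\varepsilon_T\to0$. ∎

**Proof of Proposition 4.1.** Let $S$ be the set of targets. Consider a walk with nonempty yield that spends $x$ rounds outside $S$. Then $x\ge h$. The walk visits at most $1+x/h\le2x/h$ distinct targets and towers, and each reveals at most $k$ targets. So $\theta_\varepsilon(S)\ge h/(2k)$ and $\kappa(\varepsilon)\ge kh/2$.

Conversely, take any $S$ with $|S|\ge2$. The price of a walk is at most twice its length. Use the first case that applies:

- If $|S|\le3$, walk between two arms of $S$.
- If at least half of $S$ consists of non-targets, stay at the hub for $2H$ rounds.
- If $|S|\ge4k$, stay for $2h$ rounds at a tower that observes at least $|S|/(2k)$ targets in $S$.
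- Otherwise, walk between two targets in $S$.

In each case $|S|\theta_\varepsilon(S)=\mathcal O(H+kh)=\mathcal O(kh)$. Theorem 3.1 gives the regret. ∎

**Proof of Proposition 4.2.** Here $n=2k^2+1$. Take $J=\lfloor T/b\rfloor\ge\sqrt T/(2k)$ disjoint blocks of length $b=\lfloor k\sqrt T\rfloor$. Give the targets loss $\frac12$ and all other arms loss $1$. An algorithm with worst-case regret $R$ spends at most $2R$ rounds away from the targets, in expectation.

In a block with $x$ such rounds, it visits at most $x+1$ targets and $1+x/k$ towers. So it observes at most $2x+k+1$ targets.

If $R>k^2J/16$, we are done. Otherwise the expected number of observed block–target pairs is at most $4R+(k+1)J\le\frac9{16}k^2J$. Some target is then unobserved in some block with probability at least $\frac7{16}$.

Lower the loss of that target to $0$ in that block. It is now a best arm in every round, and with probability at least $\frac7{16}$ the algorithm never visits it during the block. Hence $R\ge7b/32$. ∎
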